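\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Zy}{Z_{L|y}}

\title{The average run length of sequential change-point detection\\ based on nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the false alarm behavior of the nearest neighbor stopping rule of Chen (2019). Its average run length has so far been approximated by that of a Gaussian random field, on the basis of a finite dimensional limit theorem. Under the same bounded degree condition, we prove that the stopping time itself is asymptotically exponential and find its mean with vanishing relative error, for every threshold $b\to\infty$ with $b=o(L^{1/2})$, where $L$ is the window length. A Gaussian formula holds for $b=o(L^{1/6})$, a range that cannot be enlarged, and a skewness corrected formula holds for $b=o(L^{1/4})$. Both require a correction to the earlier expression for a derivative of the covariance. When only the conditional mean degree is bounded, as happens on spheres of arbitrary dimension, we obtain a functional limit theorem and the same run length law for thresholds up to a power of $L$.
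\end{abstract}

\section{Introduction}

Streams of sensor readings, communication networks and images are routinely monitored for changes. The observations $Y_1,Y_2,\dots$ follow an unknown distribution $F$ up to some time and a different one afterwards, and an alarm is raised when a statistic first exceeds a threshold $b$. The threshold is set through the average run length, the expected time to an alarm when nothing changes. For complex data this quantity cannot be simulated, because $F$ is unknown, so an analytic formula is needed.

\citet{chen2019} proposed a rule that requires only a distance between observations. It builds the $k$-nearest neighbor graph ($k$-NN) on the last $L$ observations and scans an edge-count statistic over the splits of this window. The main theorems of that paper state that, for graphs of bounded degree, the two-dimensional field of statistics has Gaussian finite dimensional limits, and give the directional derivatives of the limiting covariance. The run length of the rule is then replaced by that of the Gaussian field, which is evaluated by a result of \citet{sv1995} and adjusted for skewness. The replacement and the adjustment are supported by simulation.

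\citet{chu2022} took the same route for further edge-count statistics. \citet{chu2023} proved tightness in the offline problem of \citet{chenzhang2015}, where the graph does not move. These results concern fixed thresholds and time spans of order $L$, so they do not determine run lengths much longer than $L$. Tail approximations for a single statistic are known for permutation statistics \citep{liu2026} and, with skewness correction, for sums of local statistics \citep{fang2019}. However, a run length also depends on how exceedances cluster. The general theory of \citet{chanlai2006} takes the conditional behavior of a field near an exceedance as a hypothesis. For a graph that is rebuilt at every step, with a statistic standardized by a random variance, this behavior is the main difficulty.

In this paper, we work with the stopping rule itself and obtain the following.

\begin{description}
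\item[Run length:] Under the condition of \citet{chen2019}, the stopping time is asymptotically exponential, and we identify its mean for all $b\to\infty$ with $b=o(L^{1/2})$ (Theorem \ref{thm:arl}). This covers run lengths from just above order $L$ to $e^{o(L)}$. To our knowledge, no such result was available in any range of $b$.
\item[Gaussian limit:] We strengthen finite dimensional convergence to a functional limit theorem, under a weaker condition that allows the dimension to grow arbitrarily fast (Theorem \ref{thm:gauss}).
\item[Covariance:] We expand the covariance at finite $L$ with a uniform remainder (Theorem \ref{thm:cov}). The expansion confirms one of the two derivatives in \citet{chen2019} and corrects the other.
\end{description}

Section \ref{sec:review} recalls the stopping rule. Section \ref{sec:arl} states the results, and Section \ref{sec:disc} discusses their range. The proofs are in the Appendix.

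\section{A brief review of the stopping rule on $k$-NN}\label{sec:review}

Throughout there is no change-point, so the $Y_i$ are independent with law $F$. The distance $d$ is measurable and $\pr(d(Y_1,Y_2)=d(Y_1,Y_3))=0$. The sample space and $F$ may depend on $L$, while $k$ is fixed.

For a finite index set $I$ and distinct $i,j\in I$, let $A^{(r)}_{I,ij}$ indicate that $Y_j$ is the $r$th nearest neighbor of $Y_i$ within $I$. Put $A^+_{I,ij}=\sum_{r\le k}A^{(r)}_{I,ij}$, and let $D_{I,j}=\sum_iA^+_{I,ij}$ be the in-degree of $j$. We omit $I$ when it is the current window $\{n-L+1,\dots,n\}$.

Let $N(t,n)$ count the directed edges of $k$-NN on this window that have one index at most $t$ and the other above $t$. With $x=n-t$, set
\[
X(t,n)=\frac{2kx(L-x)}{L-1}-N(t,n).
\]
Given the unordered window, $X(t,n)$ has mean zero and variance \citep[Section 2]{chen2019}
\begin{equation}\label{eq:v}
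v(t,n)=\frac{x(L-x)}{L-1}\Big\{h_x\Big(k+\frac1L\sum_{i,j}A^+_{ij}A^+_{ji}-\frac{2k^2}{L-1}\Big)+(1-h_x)\Big(\frac1L\sum_jD_j^2-k^2\Big)\Big\},
\end{equation}
where $h_x=4(x-1)(L-x-1)/\{(L-2)(L-3)\}$. Define $\Zy=X/\sqrt v$, with $0/0=0$, and $Z_L=X/\sqrt{\ep v}$. The former is the two-sample statistic of \citet{schilling1986} and \citet{henze1988}. With $N_0\ge L$ historical observations, the rule recommended by \citet{chen2019} is
\[
T(b)=\inf\Big\{n-N_0:\ n\ge N_0,\ \max_{n-n_1\le t\le n-n_0}\Zy(t,n)>b\Big\}.
\]
As in the asymptotic analysis of that paper, we let $L\to\infty$ with $n_0/L\to u_0$ and $n_1/L\to u_1$, where $0<u_0<u_1<1$.

\section{Average run length $\ep(T(b))$}\label{sec:arl}

\subsection{Asymptotic results}

We consider two conditions. In both, $\mathbb C$ does not depend on $L$.

\begin{condition}\label{c1}
For every finite $I$ and $j\in I$, $D_{I,j}\le\mathbb C$ almost surely.
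\end{condition}

\begin{condition}\label{c2}
For every finite $I$ and $j\in I$, $\ep(D_{I,j}\mid Y_j)\le\mathbb C$ almost surely.
\end{condition}

Condition \ref{c1} is the one used by \citet{chen2019} and \citet{chu2022}. It holds in Euclidean spaces of fixed dimension, with a constant that grows with the dimension. Condition \ref{c2}, which resembles a condition of \citet{stone1977}, is weaker and can hold uniformly in the dimension. For example, let $F$ have a density between $c_1>0$ and $c_2$ with respect to the uniform law on any sphere. Balls of equal radius have masses within a factor $c_2/c_1$ of each other, so
\[
\ep(D_{I,j}\mid Y_j)\le(|I|-1)\int_0^1\pr\{\mathrm{Bin}(|I|-2,c_1z/c_2)<k\}\,dz\le kc_2/c_1.
\]
This includes centered isotropic Gaussian data under the angular distance.

We need four summaries of the graph. Fix an index $a$ in the window and let $M_{ij}=A^+_{ia}A^{(k+1)}_{ij}$, which indicates that the edge $i\to j$ appears when $a$ is deleted. Put
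\begin{align*}
p&=\ep\sum_jA^+_{aj}A^+_{ja}, & V&=\Var(D_a),\\
\alpha&=\ep\sum_{i,j}M_{ij}M_{ji}, & \beta&=\ep\sum_j\Big\{\sum_i(M_{ij}+M_{ji})\Big\}^2.
\end{align*}
In the notation of \citet{chen2019}, $p=p_{k,L}$ and $V=q_{k,L}+k-k^2$. All four are bounded under Condition \ref{c2}, and averaging over $a$ in one historical window gives unbiased estimates of them. They depend on $L$ and are not assumed to converge. For $0<u<1$, write $h=4u(1-u)$ and $\omega(u)=h\{h(k+p)+(1-h)V\}$, and define
\begin{align}
g_1(u)&=\frac{4h(k+p)+2(1-h)V}{\omega(u)},\label{eq:g1}\\
g_2(u)&=\frac{2h(k+p)+h^2(k+\alpha)+h(1-h)\beta+(1-h)(2-h)V}{\omega(u)}.\label{eq:g2}
\end{align}
For $\tau=(t,n)$ and $\tau'=(t',n')$, let $\rho(\tau,\tau')=\Cov(Z_L(\tau),Z_L(\tau'))$ and $|\tau'-\tau|=|t'-t|+|n'-n|$.

\begin{theorem}\label{thm:gauss}
Assume Condition \ref{c2}, and consider the fields $\Zy([w_1L],[w_2L])$ on a compact subset of $\{0<w_2-1<w_1<w_2\}$. Every subsequence has a further subsequence along which the rescaled function $\rho$ converges. Along any sequence on which it converges, the fields converge weakly, in the uniform norm, to a continuous centered Gaussian field with the limiting covariance. The same holds for $Z_L$.
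\end{theorem}

In particular, whenever the finite dimensional distributions have a limit, it is Gaussian and the convergence is functional. Subsequences are unavoidable because $F$ may vary with $L$.

\begin{theorem}\label{thm:cov}
Assume Condition \ref{c2}. Uniformly for $u=(n-t)/L$ and $(n'-t')/L$ in a compact subset of $(0,1)$,
\[
1-\rho(\tau,\tau')=\frac{g_1(u)|t'-t|+g_2(u)|n'-n|}{L}+O\Big(\frac{|\tau'-\tau|^2}{L^2}\Big),
\]
and $1-\rho(\tau,\tau')\ge c\min(|\tau'-\tau|/L,1)$ for a constant $c>0$ and all large $L$.
\end{theorem}

\begin{remark}
The function $g_1$ agrees with Theorem 4.4 of \citet{chen2019} (we refer to the arXiv text), but $g_2$ does not. For $k=1$, the expression there equals $3$ at $u=1/2$ for every $F$, whereas \eqref{eq:g2} equals $2+(1+\alpha)/(1+p)$. Let $F$ be uniform on $[0,1]$. Two consecutive points are mutual neighbors when their spacing is below both adjacent spacings, so $p\to2/3$. Next, $M_{ij}M_{ji}=1$ when $Y_i,Y_a,Y_j$ are consecutive and both outer spacings exceed $|Y_i-Y_j|$. Representing the spacings by standard exponentials $E_l$ gives $\alpha\to2\,\ep e^{-2(E_1+E_2)}=2/9$. Hence $g_2(1/2)\to41/15\ne3$.
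\end{remark}

We now state the main result. Let $P_x(b)=\pr(\Zy(n-x,n)>b)$, a tail probability in a single window, and let
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{b^4}{L^2}\sum_{x=n_0}^{n_1}g_1(x/L)\,g_2(x/L)\,P_x(b).
\end{equation}

\begin{theorem}\label{thm:arl}
Let $b\to\infty$, and suppose that either
\begin{enumerate}
\item[(a)] Condition \ref{c1} holds and $b=o(L^{1/2})$; or
\item[(b)] Condition \ref{c2} holds and $b\le L^{1/25}$.
\end{enumerate}
Then $\pr(\Lambda T(b)>z)\to e^{-z}$ for every $z>0$, and $\Lambda\,\ep(T(b))\to1$.
\end{theorem}

The proof must describe the field given an event of probability about $e^{-b^2/2}$. We replace that event by a smooth weight whose logarithm changes little when one observation is changed. Under such a weight, local graph summaries keep nearly their null means. This yields an approximate Gaussian integration by parts formula (Lemma \ref{lem:ibp}), whose error for an increment of the field is proportional to the length of the increment. As a result, the clusters of exceedances are those of a Gaussian field even when $P_x(b)$ is far from the Gaussian tail.

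\subsection{Explicit formulas and skewness correction}

It remains to evaluate $P_x(b)$. Let $\gamma_x=\ep Z_L^3(n-x,n)$, and let $\Phi$ be the standard normal distribution function. The next lemma is an auxiliary estimate of a familiar kind \citep[compare][]{fang2019,liu2026}. We prove the version we need, which allows for the random graph and the random denominator.

\begin{lemma}\label{lem:tail}
Under Condition \ref{c1}, $\gamma_x=O(L^{-1/2})$ and, for some $c>0$ and $1\le b\le c\sqrt L$,
\[
P_x(b)=\{1-\Phi(b)\}\exp\{\gamma_xb^3/6+O(b^4/L+b/\sqrt L)\}.
\]
In case (b) of Theorem \ref{thm:arl}, $P_x(b)\sim1-\Phi(b)$. Both statements are uniform for $x/L$ in a compact subset of $(0,1)$.
\end{lemma}

Substitution in \eqref{eq:Lambda} gives the following.

\begin{corollary}\label{cor}
Let $b\to\infty$. Under Condition \ref{c1} with $b=o(L^{1/6})$, or Condition \ref{c2} with $b\le L^{1/25}$,
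\begin{equation}\label{eq:arlG}
\ep(T(b))\sim\frac{L\sqrt{2\pi}\,e^{b^2/2}}{b^3\int_{u_0}^{u_1}g_1(u)g_2(u)\,du}.
\end{equation}
Under Condition \ref{c1} with $b=o(L^{1/4})$,
\begin{equation}\label{eq:arlS}
\ep(T(b))\sim\frac{L^2\sqrt{2\pi}\,e^{b^2/2}}{b^3\sum_{x=n_0}^{n_1}g_1(x/L)g_2(x/L)\,e^{\gamma_xb^3/6}}.
\end{equation}
\end{corollary}

The skewness factor of \citet{chen2019} is $(1+\gamma_x\vartheta)^{-1/2}\exp\{(b-\vartheta)^2/2+\gamma_x\vartheta^3/6\}$, where $\vartheta=b+O(b^2/\sqrt L)$ solves $\vartheta+\gamma_x\vartheta^2/2=b$. For $b=o(L^{1/4})$ it is equivalent to $e^{\gamma_xb^3/6}$, and the overshoot factors in that paper tend to one. Thus \eqref{eq:arlS} proves the skewness corrected formula proposed there, once $g_2$ is replaced by \eqref{eq:g2}.

\section{Discussion}\label{sec:disc}

\subsection{The range of the threshold}

The run length of the Gaussian field in \citet{chen2019} is derived for $b$ proportional to $\sqrt L$, where it is $e^{b^2/2}$ up to a power of $L$. In that regime the field can be a very poor substitute for the rule.

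\begin{proposition}\label{prop}
Let $F$ be uniform on $[0,1]$, $k=2$ and $L$ even, and let $[u_0,u_1]$ be a sufficiently small neighborhood of $1/2$. For $b\to\infty$ with $b=o(L^{1/2})$, \eqref{eq:arlG} holds if and only if $b=o(L^{1/6})$. For $b=c\sqrt L$ with $c>0$ small, there is $c'>0$ such that $\ep(T(b))\le e^{b^2/2-c'L}$ for large $L$.
\end{proposition}

\subsection{Cases not covered}

Our results are asymptotic and keep the split away from the ends of the window. They do not cover a fixed $n_0$, such as the value $3$ used in the simulations of \citet{chen2019}. Condition \ref{c2} excludes distributions with pronounced hubs, and the exponent $1/25$ has not been optimized. We have not treated the additional statistics of \citet{chu2022}.

\section{Conclusion}

For graphs of bounded degree, false alarms of the nearest neighbor rule occur at the rate \eqref{eq:Lambda} throughout the moderate deviation range. The movement of the graph enters through four summaries of the $(k+1)$-NN graph, and the departure from normality enters only through the tail in a single window.

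\appendix
\section{Proofs for lemmas and theorems}

Condition \ref{c2} is assumed throughout, and $L$ is large. All points $\tau=(t,n)$ have $u=(n-t)/L$ in a fixed compact subinterval of $(0,1)$, and $n$ in an interval of length $O(L)$. Constants $c,C>0$ may depend on these ranges, on $k$ and on $\mathbb C$. We write $X_\tau$, $v_\tau$ and $\sigma_\tau^2=\ep v_\tau$.

\subsection{Local graph summaries under a change of measure}

The observations in use, possibly with independent copies, form a \emph{pool} of $O(L)$ variables with product law $\pr$. A function has \emph{differences at most $\eta$} if changing one variable changes it by at most $\eta$. Let $\cQ(\eta)$ consist of the laws $Q=e^H\pr$ for which $H$ has differences at most $\eta$. Under $Q\in\cQ(1)$, the law of one variable given any of the others has a density in $[1/e,e]$ with respect to $F$. Counts of observations in a set can therefore be compared with binomial variables.

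Let $\mu(y,y')=F\{z:d(y,z)<d(y,y')\}$. For almost every $y$ and all $0<s\le1$,
\begin{equation}\label{eq:mass}
F\{y':\mu(y,y')\le s\}=s,\qquad F\{y':\mu(y',y)\le s\}\le2e\mathbb Cs.
\end{equation}
The equality holds because there are no ties. For the inequality, add $m=[1/s]$ observations to $y$. The mean in-degree of $y$ is at least $m(1-s)^{m-1}F\{y':\mu(y',y)\le s\}$, and $m(1-s)^{m-1}\ge1/(2es)$.

A \emph{monomial} $U$ is a product of a bounded number of indicators $A^{(r)}_{I,ij}$, with $r$ bounded and $|I|\ge L/2$. The sets $I$ may differ between factors, and the empty product is allowed. The pairs $\{i,j\}$ form the graph of $U$. Let $e(U)$ be the number of edges in a spanning forest of this graph. For a \emph{polynomial} $G=\sum c_UU$, with a given representation, put
\[
\|G\|=\sum|c_U|L^{-e(U)}.
\]
Call $G$ \emph{anchored at $a$} if its monomials are connected and have $a$ as a vertex, and the sum of $|c_U|$ over the monomials with any one vertex set is bounded. Then $\|G\|\le C$.

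For distinct $i,j,a\in I$,
\begin{equation}\label{eq:del}
A^{(r)}_{I\setminus\{a\},ij}-A^{(r)}_{I,ij}=\big(A^{(r+1)}_{I,ij}-A^{(r)}_{I,ij}\big)\sum_{l\le r}A^{(l)}_{I,ia}.
\end{equation}
Suppose $a$ is not a vertex of $U$, and apply \eqref{eq:del} one factor at a time. Deleting $a$ from all index sets changes $U$ by a signed sum of boundedly many monomials. The graph of each is that of $U$ with $a$ joined to one vertex.

Let $Y'$ be an independent copy of the pool. Let $\nabla_if$ be $f(Y)$ minus its value when $Y_i$ is replaced by $Y_i'$. Let $Y^{[i]}$ have the first $i$ variables replaced, and put $G_i=G(Y^{[i-1]})-G(Y^{[i]})$. A replacement is a deletion followed by an addition, so $G_i$ is a polynomial in the doubled pool, and
\begin{equation}\label{eq:Gi}
\sum_i\|G_i\|\le C\|G\|.
\end{equation}
Indeed, each vertex $i$ of a monomial $U$ contributes at most $2\|U\|$, and each other $i$ at most $C\|U\|/L$.

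Telescoping gives $\Cov(f,G)=\sum_i\ep(fG_i)$. Exchanging $Y_i$ and $Y_i'$ changes the sign of $G_i$, so
\begin{equation}\label{eq:covid}
\Cov(f,G)=\tfrac12\sum_i\ep(\nabla_if\,G_i).
\end{equation}
This is an ordered form of the covariance identity in \citet{chatterjee2008}. For $Q=e^H\pr$ and $f=e^H$ it reads
\begin{equation}\label{eq:tilt}
\ep_QG-\ep G=\tfrac12\sum_i\ep_{Q\otimes\pr}\{(1-e^{-\nabla_iH})G_i\}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $G$ be a polynomial.
\begin{enumerate}
\item[(i)] If $Q\in\cQ(1)$, then $\ep_Q|G|\le C\|G\|$.
\item[(ii)] If $\xi$ is anchored, then $\|G\xi\|\le C\|G\|$.
\item[(iii)] If $Q\in\cQ(\eta)$ with $\eta\le1/2$, and $|\psi|\le1$ has differences at most $\eta$, then $|\ep_Q\{\psi(G-\ep G)\}|\le C\eta\|G\|$.
\item[(iv)] If $\xi$ and $\xi'$ are anchored at distinct indices, then $|\Cov(\xi,\xi')|\le C/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
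(i) Condition on the observations at the vertices of $U$. A factor $A^{(r)}_{I,ij}$ equals one only if fewer than $r$ of the remaining points of $I$ lie in a ball of mass $\mu(Y_i,Y_j)$. This has probability at most $Ce^{-cL\mu(Y_i,Y_j)}$. Take the geometric mean of these bounds over a spanning forest. The observations at the vertices have a bounded joint density. Integrate out the leaves one at a time. By \eqref{eq:mass}, each gives a factor $C/L$, whichever way its edge points.

(ii) Let $a$ be the anchor and $U$ a monomial of $G$. If a monomial $U'$ of $\xi$ has $j$ vertices other than $a$ and those of $U$, then $e(UU')\ge e(U)+j$. There are $O(L^j)$ such vertex sets.

(iii) For $\psi=1$ and $\eta\le1$, combine \eqref{eq:tilt}, (i) and \eqref{eq:Gi}. For general $\psi$, apply this to $Q$ and to the law proportional to $(2+\psi)Q$, which lies in $\cQ(2\eta)$, and subtract.

(iv) Use \eqref{eq:covid}, and identify each index with its copy. Every monomial of $\nabla_i\xi\cdot\xi_i'$ then has a connected graph containing $i$ and both anchors. If this graph has $j$ vertices, then $e(U)\ge j-1$ before the identification. There are $O(L^{j-2})$ such vertex sets, each with bounded total coefficient after summing over $i$. Now apply (i).
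\end{proof}

By \eqref{eq:del}, adding or deleting an observation changes each of $N$, $\sum A^+_{ij}A^+_{ji}$ and $\sum D_j^2$ by a polynomial anchored at that observation. Moving an observation across the split does the same to $N$. Hence, by \eqref{eq:v},
\begin{equation}\label{eq:norms}
\|X_\tau\|+\|v_\tau\|\le CL,\qquad\|X_{\tau'}-X_\tau\|+\|v_{\tau'}-v_\tau\|\le C|\tau'-\tau|.
\end{equation}
By (i), $p,V,\alpha,\beta$ are bounded. So $\omega,g_1,g_2$ are uniformly Lipschitz and lie in $[c,C]$, and
\begin{equation}\label{eq:sigma}
\sigma_\tau^2=L\omega(u)/4+O(1),\qquad|\sigma_{\tau'}-\sigma_\tau|\le C|\tau'-\tau|/\sqrt L.
\end{equation}

\subsection{Proof of Theorem \ref{thm:cov}}

Give index $j$ the label $\ell_j=-1$ if $j\le t$ and $\ell_j=1$ otherwise. Fix $a$ in the window, and put $S_j=A^+_{aj}+A^+_{ja}$ and $m_j=\sum_i(M_{ij}+M_{ji})$. Reversing the label of $a$ changes $N$ by $\pm\sum_jS_j\ell_j$. Since $\sum_jS_j=k+D_a$ and $\sum_{i,j}M_{ij}=D_a$, deleting $a$ lowers $N$ by $\chi_a$, where
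\[
2\chi_a=k-\ell_a\sum_jS_j\ell_j+\sum_{i,j}M_{ij}\ell_i\ell_j.
\]
By exchangeability, we may permute the labels other than $\ell_a$ at random, independently of the graph. A moment of at most four of them is within $O(1/L)$ of its value for independent labels with mean $\bar\ell=2u-1$ and variance $h=1-\bar\ell^2$. As $\ep D_a^2\le C$, we may compute variances with independent labels at a cost $O(1/L)$. Expanding in the orthogonal products of the $\ell_j-\bar\ell$, and using $\ep\sum S_j^2=2(k+p)$, gives
\begin{align}
\Var\Big(\sum_jS_j\ell_j\Big)&=2h(k+p)+(1-h)V+O(1/L),\label{eq:flip}\\
4\Var(\chi_a)&=\bar\ell^2(\bar\ell-\ell_a)^2V+h\,\ep\sum_j(\bar\ell m_j-\ell_aS_j)^2+h^2(k+\alpha)+O(1/L).\label{eq:chi}
\end{align}
The main term of \eqref{eq:flip} is $g_1\omega/2$. The main terms of $\Var(\chi_a)$ for $\ell_a=1$ and $\ell_a=-1$ add up to $g_2\omega/2$.

A unit step in $t$ reverses one label. A unit step in $n$ deletes an observation with label $-1$ and adds one with label $1$. If $|\tau'-\tau|\le cL$, the operations leading from $\tau$ to $\tau'$ have distinct anchors. Lemma \ref{lem:local}(iv) gives
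\[
\Var(X_{\tau'}-X_\tau)=\tfrac12\omega(u)\{g_1(u)|t'-t|+g_2(u)|n'-n|\}+O(|\tau'-\tau|^2/L).
\]
The left side equals $2\sigma_\tau\sigma_{\tau'}(1-\rho)+(\sigma_\tau-\sigma_{\tau'})^2$, so \eqref{eq:sigma} yields the expansion. For $|\tau'-\tau|>cL$ the expansion is trivial.

For the lower bound, let $r=\min\{\max(|t'-t|,|n'-n|),[c_0L]\}$ with $c_0$ small. If $|n'-n|\ge r$, say $n<n'$, replace the $r$ oldest observations in the window of $\tau$ by fresh ones. Otherwise $|t'-t|\ge r$, say $t<t'$, and we exchange the observations in $(t-r,t]$ with those in $(t,t+r]$. Either operation preserves the law of the data and leaves $X_{\tau'}$ unchanged. If it turns $X_\tau$ into $X^*$, the triangle inequality gives $\Var(X_\tau-X^*)\le8\sigma_\tau^2(1-\rho)$.

On the other hand, carry out the operation one pair at a time. Then $X_\tau-X^*$ is a sum of $2r$ polynomials with distinct anchors, each of variance at least $c$ by \eqref{eq:flip} or \eqref{eq:chi}. Its variance is at least $2cr-Cr^2/L\ge cr$, which proves the bound. \qed

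\subsection{Approximate integration by parts}

We work in case (a) or (b) of Theorem \ref{thm:arl}, but for now allow any $b\ge1$. Let $K=\mathbb C$ in case (a), and $K=C_0(b^2+\log L)$ with $C_0$ large in case (b). Put
\[
\theta=b/\sqrt L,\qquad\epsilon=K^2\theta.
\]
In both cases $\epsilon\to0$. Call a set of $L$ observations \emph{regular} if all its in-degrees are at most $K$. For any fixed set of $L$ indices,
\begin{equation}\label{eq:reg}
Q(\text{not regular})\le L^{-10}e^{-b^2}\qquad\text{for }Q\in\cQ(1).
\end{equation}
This is immediate in case (a). In case (b), let $s=cK/L$ with $c$ small. By \eqref{eq:mass} and binomial tail bounds, outside an event of probability $2Le^{-c'K}$, every $i$ has at least $k$ indices $j$ with $\mu(Y_i,Y_j)\le s$ and at most $K$ with $\mu(Y_j,Y_i)\le s$. This implies regularity.

We next modify the statistics on irregular windows. The \emph{pattern} of a window lists, for each index, the other indices in order of distance, with ties broken by index. Define the distance between two patterns as the least number of indices whose deletion makes them equal. This is a metric on a finite set, and changing one observation moves the pattern by at most one.

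Deleting $r$ indices from a regular pattern changes $O(Kr)$ edges of $k$-NN. So on regular patterns $X_\tau$ is $CK$-Lipschitz and $v_\tau$ is $CK^2$-Lipschitz. On these patterns we also have $|X_\tau|\le kL$ and $cL\le v_\tau\le CKL$, because $h_x\le1+1/(L-3)$ and $K=o(L)$. Extend both functions to all patterns with the same Lipschitz constants (McShane's extension), and truncate to these ranges. Call the results $\tilde X_\tau$ and $\tilde v_\tau$, and define
\[
r_\tau=\sqrt{\tilde v_\tau}/\sigma_\tau,\qquad\zeta_\tau=b\tilde X_\tau/\sigma_\tau-b^2r_\tau.
\]
Then $r_\tau\ge c$, and $r_\tau$ has differences $O(K^2/L)$. On a regular window,
\begin{equation}\label{eq:zeta}
\zeta_\tau=b\,r_\tau\{\Zy(\tau)-b\}.
\end{equation}

Stein identities have long been used for moderate deviations of a single variable; see \citet{cfs2013}. The version below also controls increments.

\begin{lemma}\label{lem:ibp}
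Fix $J$. Let $\Psi:\mathbb R^J\to\mathbb R$ be smooth, with first and second partial derivatives bounded by $B$, where $1\le B\le C\theta^{-1/2}$. Let $Q$ have density proportional to $\exp\Psi(\zeta_{\tau_1},\dots,\zeta_{\tau_J})$, and let $c_j=\ep_Q\partial_j\Psi$. Then
\begin{align}
\ep_Q\zeta_\tau&=b^2\Big\{\sum_jc_j\rho(\tau,\tau_j)-1+O(B^2\epsilon)\Big\},\label{eq:M1}\\
\ep_Q(\zeta_{\tau'}-\zeta_\tau)&=b^2\sum_jc_j\{\rho(\tau',\tau_j)-\rho(\tau,\tau_j)\}+O\big(B^2\epsilon\,b^2|\tau'-\tau|/L\big).\label{eq:M2}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta=C_1BK\theta$ with $C_1$ large, so that $L^{-1/2}\le\eta=O(\sqrt\epsilon)$. We have
\[
\nabla_i\zeta_\tau=b\nabla_i\tilde X_\tau/\sigma_\tau+O(K^2\theta^2)=O(K\theta).
\]
Thus $Q=e^H\pr$ lies in $\cQ(\eta)$, each $\partial_j\Psi/B$ has differences at most $\eta$, and Taylor's formula gives
\[
1-e^{-\nabla_iH}=\sum_j\frac{b}{\sigma_{\tau_j}}\,\partial_j\Psi\,\nabla_i\tilde X_{\tau_j}+O(\eta^2).
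\]
Insert this in \eqref{eq:tilt}, with $G=Z_L(\tau)$ or $G=Z_L(\tau')-Z_L(\tau)$. The remainder contributes $O(\eta^2\|G\|)$, by \eqref{eq:Gi} and Lemma \ref{lem:local}(i). Replacing $\tilde X$ by $X$ costs $O(L^{-7})$ by \eqref{eq:reg}, as there are $O(L)$ terms of size $O(L^2)$.

Now $\Gamma_j=\frac12\sum_i\nabla_iX_{\tau_j}G_i$ has null mean $\Cov(X_{\tau_j},G)$, by \eqref{eq:covid}. Each $\nabla_iX_{\tau_j}$ is a difference of two anchored polynomials, so $\|\Gamma_j\|\le C\|G\|$ by Lemma \ref{lem:local}(ii) and \eqref{eq:Gi}. Apply Lemma \ref{lem:local}(iii) to $\Gamma_j$ on the doubled pool, with $\psi=\partial_j\Psi/B$. This gives
\[
\ep_QG=b\sum_jc_j\Cov(Z_L(\tau_j),G)+O(\eta^2\|G\|+L^{-7}).
\]
By \eqref{eq:norms} and \eqref{eq:sigma}, $\|G\|$ is $O(\sqrt L)$ for the first choice of $G$ and $O(|\tau'-\tau|/\sqrt L)$ for the second. Multiplying by $b$ and using \eqref{eq:reg} again gives the required estimates for the term $b\tilde X/\sigma$ of $\zeta$.

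For the other term, write
\[
r_\tau-1=\frac{r_\tau^2-1}{r_\tau+1},\qquad r_{\tau'}-r_\tau=\frac{r_{\tau'}^2-r_\tau^2}{r_{\tau'}+r_\tau}.
\]
On regular windows the numerators equal $v_\tau/\sigma_\tau^2-1$ and $v_{\tau'}/\sigma_{\tau'}^2-v_\tau/\sigma_\tau^2$. These polynomials have null mean zero and norms $O(1)$ and $O(|\tau'-\tau|/L)$. The reciprocals of the denominators are bounded and have differences $O(K^2/L)=O(\eta)$. Lemma \ref{lem:local}(iii) and \eqref{eq:reg} give
\begin{equation}\label{eq:r}
\ep_Qr_\tau=1+O(\eta),\qquad\ep_Q(r_{\tau'}-r_\tau)=O(\eta|\tau'-\tau|/L).
\end{equation}
Since $\eta=O(B^2\epsilon)$, the lemma follows.
\end{proof}

We record one consequence. Let $Q_0$ have density proportional to $e^{\varphi(\zeta_\tau)}$, where $\varphi$ is a fixed smooth function with bounded first and second derivatives. Then
\begin{equation}\label{eq:osc}
Q_0(|\zeta_{\tau'}-\zeta_\tau|\ge s^{1/8})\le C\exp(-s^{-1/8})\qquad\text{if }0<b^2|\tau'-\tau|/L\le s\le1.
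\end{equation}
To see this, put $\Delta=\zeta_{\tau'}-\zeta_\tau$ and take $\Psi=\varphi(\zeta_\tau)+\lambda\Delta$ with $|\lambda|\le s^{-1/4}\le\theta^{-1/2}$. By \eqref{eq:M2} and Theorem \ref{thm:cov}, the derivative of $\log\ep_{Q_0}e^{\lambda\Delta}$ in $\lambda$ is $O(s(1+\lambda^2))$. So $\ep_{Q_0}\exp(\pm s^{-1/4}\Delta)\le C$, and Markov's inequality applies.

\subsection{Proof of Theorem \ref{thm:gauss}}

Theorem \ref{thm:cov} gives $\ep\{Z_L(\tau')-Z_L(\tau)\}^2\le C|\tau'-\tau|/L$. The rescaled covariances are therefore asymptotically equicontinuous and have convergent subsequences.

Take $b=1$ in case (b). For linear $\Psi$, \eqref{eq:M1} shows that the log moment generating function of $(\zeta_{\tau_j}+1)_{j\le J}$ has gradient $(\sum_j\rho(\tau_i,\tau_j)\lambda_j)_{i\le J}+o(1)$, uniformly for bounded $\lambda$. This gives the Gaussian finite dimensional limits of $\zeta+1$.

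A grid of mesh $sL$ has $O(s^{-2})$ neighboring pairs. Apply \eqref{eq:osc} with $\varphi=0$ to these pairs on all dyadic grids. The sums of $s^{1/8}$ and of $s^{-2}\exp(-cs^{-1/8})$ over dyadic $s\le\delta$ vanish as $\delta\to0$. Chaining therefore shows that $\zeta$ is asymptotically equicontinuous in probability.

Finally, $\max_\tau|r_\tau-1|\to0$ in probability, by \eqref{eq:r}, McDiarmid's inequality and a union bound. All windows are regular with probability tending to one, and then $\Zy=1+\zeta/r$ and $Z_L=\zeta+r$. Both fields thus have the same limit as $\zeta+1$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

Condition on a regular unordered window. The graph is then fixed, with total degrees at most $D=k+K$, and the labels are uniform among those with $x$ plus signs. For a feasible assignment $\pi$ of some of the labels, let $\Xi(\pi)=\ep(e^{zN}\mid\pi)$. We claim that for complex $|z|\le z_0=c/D^2$,
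\begin{equation}\label{eq:zero}
\Xi(\pi)\ne0,\qquad|\Xi(\pi')|\le(1+1/D)|\Xi(\pi)|
\end{equation}
for every feasible extension $\pi'$ of $\pi$ by one label. We use induction on the number of unassigned labels, a device familiar from the study of partition functions \citep{barvinok2016}.

The claim is clear if the remaining labels are forced. Otherwise fix an unassigned $i$, and let $\Xi_\pm=\Xi(\pi,\ell_i=\pm1)$. The number of each sign is fixed, so $\Xi_\pm$ is the uniform average of $\Xi(\pi,\ell_i=\pm1,\ell_j=\mp1)$ over the other unassigned $j$. Exchanging the labels of $i$ and $j$ changes $N$ by at most $2D$, by an amount determined by the labels of at most $2D$ neighbors. Conditioning on those labels and using the induction hypothesis,
\[
|\Xi_--\Xi_+|\le(1+1/D)^{2D+1}(e^{2D|z|}-1)|\Xi_+|\le|\Xi_+|/(4D).
\]
Since $\Xi(\pi)$ is a convex combination of $\Xi_+\ne0$ and $\Xi_-$, this proves \eqref{eq:zero}.

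So $\log\Xi(\emptyset)$ is analytic for $|z|\le z_0$, vanishes at $0$, and has real part at most $kLz_0$. Carath\'eodory's inequality bounds the $j$th cumulant of $N$ by $2j!\,kLz_0^{1-j}$. As $v\ge cL$, the conditional cumulants of $W=\Zy$ satisfy
\begin{equation}\label{eq:cum}
|\kappa_j|\le(j-2)!/\Delta^{j-2}\quad(j\ge3),\qquad\Delta=c\sqrt L/K^4.
\end{equation}
We use Theorem 2.1 of \citet{djs2022}: if $W$ has mean $0$ and variance $1$ and satisfies \eqref{eq:cum}, then for $0\le b\le c\Delta$, with universal constants,
\[
\pr(W\ge b)=\{1-\Phi(b)\}e^{\mathcal L(b)}\{1+O((1+b)/\Delta)\},\qquad\mathcal L(b)=\frac{b^2}2-\sup_z\{zb-\log\ep e^{zW}\}.
\]
By continuity the same holds for $\pr(W>b)$. The supremum is attained at $b+O(b^2/\Delta)$, so $\mathcal L(b)=\kappa_3b^3/6+O(b^4/\Delta^2)$. In case (b), $b^3/\Delta=O(L^{11/25-1/2})\to0$, and \eqref{eq:reg} finishes the proof.

Under Condition \ref{c1}, $\Delta\asymp\sqrt L$, and it remains to average $e^{\kappa_3b^3/6}$ over the window. Changing one observation changes $O(1)$ edges. Conditioning on the labels at their ends and using \eqref{eq:zero}, we see that $\Xi(\emptyset)$ is multiplied by $1+O(|z|)$. By Cauchy's estimate, the second and third cumulants of $N$ change by $O(1)$. Thus $\kappa_3=O(L^{-1/2})$ has differences $O(L^{-3/2})$, apart from null sets. The inequalities of Jensen and McDiarmid give
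\[
1\le\ep\exp\{(\kappa_3-\ep\kappa_3)b^3/6\}\le\exp(Cb^6/L^2)\le\exp(Cb^4/L).
\]
Also $\gamma_x=\ep(\kappa_3r_\tau^3)$, where $r_\tau$ is bounded, $\ep r_\tau^2=1$ and $\Var(r_\tau^2)=O(1/L)$ by bounded differences. Hence $\gamma_x=\ep\kappa_3+O(1/L)$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:arl}}

Now $b\to\infty$. Let $P_\tau=\pr(\zeta_\tau>0)$, which depends only on $n-t$. By \eqref{eq:reg}, \eqref{eq:zeta} and Lemma \ref{lem:tail}, uniformly in $\tau$,
\begin{equation}\label{eq:Ptau}
P_\tau\sim P_{n-t}(b)=e^{-(1+o(1))b^2/2}.
\end{equation}
We first describe the field near an exceedance. The points below may depend on $L$ in any way, so passing to subsequences makes the conclusions uniform.

\begin{lemma}\label{lem:cluster}
(i) Suppose that $b^2(\tau_j-\tau)/L\to(x_j,y_j)$ for $j\le J$, and that $g_i(u)\to g_i$ for $i=1,2$. Let $0\le a\le1$. Then $\pr(\zeta_\tau>-a)\sim e^aP_\tau$ and $P_{\tau_j}\sim P_\tau$. Given $\zeta_\tau>-a$,
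\[
(\zeta_{\tau_j}-\zeta_\tau)_{j\le J}\ \Rightarrow\ (W_1(x_j)+W_2(y_j))_{j\le J},
\]
where $W_i(x)=\sqrt{2g_i}B_i(x)-g_i|x|$ and $B_1,B_2$ are independent two-sided Brownian motions.

(ii) $\pr(\zeta_\tau>-1,\ \zeta_{\tau'}>-1)\le CP_\tau\exp(-cb^2|\tau'-\tau|/L)$.

(iii) If $0<b^2|\tau'-\tau|/L\le s\le1$, then $\pr(\zeta_\tau>-1,\ |\zeta_{\tau'}-\zeta_\tau|\ge s^{1/8})\le CP_\tau\exp(-s^{-1/8})$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_\tau$, $\tau_0=\tau$ and $\Delta_j=\zeta_{\tau_j}-\zeta$. Let
\[
\varphi(z)=\tfrac54z-\tfrac34\sqrt{1+z^2},
\]
whose slope decreases from $2$ to $1/2$. Let $Q_\lambda$, with expectation $\ep_\lambda$, have density proportional to $\exp\{\varphi(\zeta)+\sum_j\lambda_j\Delta_j\}$.

We begin with arbitrary points $\tau_j$ and bounded $\lambda$, assuming only that
\[
\kappa_L:=1+\sum_j\lambda_j\{1-\rho(\tau,\tau_j)\}\to\kappa\in[1,3/2].
\]
Let $\psi$ be smooth with $|\psi|\le1$ and two bounded derivatives. Apply \eqref{eq:M1} to $Q_\lambda$ and to the law proportional to $(2+\psi(\zeta))Q_\lambda$, and subtract. The result is
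\begin{equation}\label{eq:stein}
\ep_\lambda\big[\psi'(\zeta)-\{\kappa_L-\varphi'(\zeta)+\zeta/b^2\}\psi(\zeta)\big]\to0.
\end{equation}
When $|\zeta|\ge3$, the term in braces has the sign of $\zeta$ and absolute value at least $1/4$. For $z_1\ge3$, choose $\psi$ odd and nondecreasing, equal to $0$ on $[0,z_1]$ and to $1$ on $[2z_1,\infty)$, with $\psi'\le2/z_1$. Then \eqref{eq:stein} gives $Q_\lambda(|\zeta|\ge2z_1)\le8/z_1+o(1)$, so $\zeta$ is tight.

Any limit law $\pi$ satisfies $\int\{\psi'-(\kappa-\varphi')\psi\}\,d\pi=0$ for all smooth $\psi$ of compact support. Therefore $\pi$ is the law $\pi_\kappa$ with density proportional to $e^{\varphi(z)-\kappa z}$. We have shown that
\begin{equation}\label{eq:pi}
\zeta\Rightarrow\pi_\kappa\ \text{ under }Q_\lambda,\qquad\ep_\lambda\varphi'(\zeta)\to\int\varphi'\,d\pi_\kappa=\kappa.
\end{equation}
Moreover, with $w_{ij}=b^2\{1-\rho(\tau_i,\tau_j)\}$, \eqref{eq:M2} gives
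\begin{equation}\label{eq:grad}
\frac{\partial}{\partial\lambda_i}\log\ep_0e^{\lambda\cdot\Delta}=-w_{0i}\,\ep_\lambda\varphi'(\zeta)+\sum_j\lambda_j(w_{0i}+w_{0j}-w_{ij})+O(\epsilon b^2|\tau_i-\tau|/L).
\end{equation}

(i) Here $\kappa=1$ for every fixed $\lambda$. By Theorem \ref{thm:cov}, $w_{ij}\to g_1|x_i-x_j|+g_2|y_i-y_j|$, where $x_0=y_0=0$. Integrating \eqref{eq:grad} shows that $\ep_0e^{\lambda\cdot\Delta}$ converges to the moment generating function of the stated Gaussian vector. For bounded continuous $f>0$,
\[
\ep_0\{f(\zeta)e^{\lambda\cdot\Delta}\}=\ep_\lambda f(\zeta)\;\ep_0e^{\lambda\cdot\Delta},
\]
and the first factor tends to $\int f\,d\pi_1$ for every $\lambda$. So $\zeta$ and $\Delta$ are asymptotically independent under $Q_0$.

Reweight by $e^{-\varphi(\zeta)}\mathbf 1\{\zeta>-a\}$, which is bounded and has a single discontinuity. This gives
\begin{equation}\label{eq:norm}
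\frac{\pr(\zeta>-a)}{\ep e^{\varphi(\zeta)}}\to\frac{e^a}{\int e^{\varphi(z)-z}\,dz}.
\end{equation}
It also shows that, given $\zeta>-a$, the pair $(\zeta+a,\Delta)$ converges to a standard exponential variable and an independent copy of the Gaussian vector. In particular, $\pr(\zeta_\tau>0,\zeta_{\tau_j}>0)/P_\tau$ has a positive limit. This limit is unchanged when $\tau$ and $\tau_j$ are interchanged, so $P_{\tau_j}\sim P_\tau$.

(ii) Take $J=1$, $\tau_1=\tau'$ and $0\le\lambda\le1/4$. Then $\kappa_L\in[1,3/2]$, and \eqref{eq:pi} gives $\ep_\lambda\varphi'(\zeta)\ge1-o(1)$ uniformly. Let $s=b^2|\tau'-\tau|/L$. Theorem \ref{thm:cov} gives $w_{01}\ge cs$, so the right side of \eqref{eq:grad} is at most $-(1/2-o(1))w_{01}+o(s)\le-c's$. Hence $\ep_0e^{\Delta_1/4}\le e^{-c's/4}$. On the event in (ii),
\[
\varphi(\zeta)+\Delta_1/4\ge\zeta_\tau/4+\zeta_{\tau'}/4-C\ge-C'.
\]
Markov's inequality and \eqref{eq:norm} prove (ii).

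(iii) By \eqref{eq:norm}, $\pr(\{\zeta>-1\}\cap E)\le CP_\tau Q_0(E)$ for every event $E$. Apply \eqref{eq:osc}.
\end{proof}

The remaining argument follows the discretization scheme of \citet{pickands1969}; see also \citet{chanlai2006}. Fix an integer $R\ge1$, and let
\[
\cD=\{(t,n):N_0\le n<N_0+RL,\ n_0\le n-t\le n_1\},\qquad\Sigma=\frac{b^4}{L^2}\sum_{\tau\in\cD}g_1(u)g_2(u)P_\tau.
\]
By \eqref{eq:Ptau}, $\Sigma\sim RL\Lambda$. We show that
\begin{equation}\label{eq:block}
\pr\Big(\max_{\cD}\zeta_\tau>0\Big)\sim\Sigma.
\end{equation}

Fix a small $\delta>0$, and choose $m=2^{j_0}$ such that $\delta_L=b^2m/L\in(\delta/2,\delta]$. Then $m\to\infty$ and $m=o(L)$. By Lemma \ref{lem:cluster}(i), $P_\tau$ is asymptotically constant over distances $O(m)$. Consequently the points within $O(m)$ of the boundary of $\cD$, on either side, contribute $o(\sum_{\cD}P_\tau)$ to any sum of the $P_\tau$. Indeed, an arbitrarily large fixed number of adjacent parallel strips of comparable mass fit inside $\cD$.

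\medskip\noindent\textbf{The maximum over a grid.}
Let $0\le a\le1$, and consider the event that $\zeta$ exceeds $-a$ somewhere on $\cD\cap m\mathbb Z^2$. Its probability is at least the sum, over grid points $\tau$, of the probability that $\zeta_\tau>-a$ and $\tau$ is the strict maximizer. It is at most the same sum with weak maximizers.

Fix an integer $l$, and compare $\tau$ only with the grid points at most $l$ steps away in each coordinate. By Lemma \ref{lem:cluster}(ii), this changes each term by at most $CP_\tau\sum_{j>l}je^{-c\delta j}$. By Lemma \ref{lem:cluster}(i), for $\tau$ away from the boundary, either version of the restricted term is
\[
e^aP_\tau\Big\{\prod_{i=1}^2\pr\big(W_i(j\delta_L)<0\text{ for }0<|j|\le l\big)+o(1)\Big\},
\]
with $g_i=g_i(u)$. The Sparre Andersen--Spitzer formula states that a random walk $S_j$ with continuous steps stays negative with probability $\exp\{-\sum_jj^{-1}\pr(S_j>0)\}$. So, as $l\to\infty$, the $i$th factor tends uniformly to $\delta_Lg_i\,\nu(\sqrt{2\delta_Lg_i})$, where
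\[
\nu(x)=2x^{-2}\exp\Big\{-2\sum_{j\ge1}j^{-1}\Phi(-x\sqrt j/2)\Big\}.
\]
This function tends to $1$ as $x\to0$ \citep{siegmund1985}. A sum of $g_1g_2P_\tau$ over the grid is equivalent to $m^{-2}$ times the sum over $\cD$, and $\delta_L^2/m^2=b^4/L^2$. Letting $L\to\infty$ and then $l\to\infty$, we obtain
\begin{equation}\label{eq:grid}
\limsup_{L\to\infty}\Big|\Sigma^{-1}\pr\Big(\max_{\cD\cap m\mathbb Z^2}\zeta_\tau>-a\Big)-e^a\Big|\le\varepsilon(\delta),
\end{equation}
where $\varepsilon(\delta)$ does not depend on $a$ and tends to $0$ as $\delta\to0$. The same holds with $\cD$ replaced by its $2m$-neighborhood $\cD^+$.

\medskip\noindent\textbf{Removing the grid.}
Taking $a=0$ in \eqref{eq:grid} gives the lower bound in \eqref{eq:block}. For the upper bound, let $\tau^{(j)}\in\cD^+$ be obtained from $\tau\in\cD$ by rounding both coordinates down to multiples of $2^j$, for $0\le j\le j_0$. Put $s_j=2^{j+1}b^2/L$ and $a_j=\sum_{i<j}s_i^{1/8}$. Then $a_j\le C\delta^{1/8}\le1$.

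If $\zeta_\tau>0$, then either $\zeta_{\tau^{(j_0)}}>-C\delta^{1/8}$, or for some $j<j_0$,
\[
\zeta_{\tau^{(j)}}>-a_j\quad\text{and}\quad\zeta_{\tau^{(j+1)}}\le-a_j-s_j^{1/8}.
\]
The latter event depends on $\tau$ only through $\tau^{(j)}$, and the sum of $P_\tau$ over $\cD^+\cap2^j\mathbb Z^2$ is at most $Cs_j^{-2}\Sigma$. By Lemma \ref{lem:cluster}(iii), the union of these events has probability at most
\[
C\Sigma\sum_{j<j_0}s_j^{-2}\exp(-s_j^{-1/8})\le C\delta\Sigma.
\]
Combine this with \eqref{eq:grid} for $\cD^+$ and $a=C\delta^{1/8}$, and let $\delta\to0$. This proves \eqref{eq:block}.

\medskip\noindent\textbf{The exponential law.}
By \eqref{eq:Ptau}, $e^{-b^2}\le L\Lambda\to0$. By \eqref{eq:reg}, the probability of an irregular window among $RL$ consecutive ones is therefore $o(L\Lambda)$. So \eqref{eq:zeta} and \eqref{eq:block} show that the probability $q_R$ that the scan statistic exceeds $b$ during $RL$ given consecutive times satisfies $q_R\sim RL\Lambda$.

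Divide time into blocks of length $RL$ separated by gaps of length $L$. Different blocks use disjoint observations. Hence, for every integer $j\ge1$,
\[
(1-q_R)^j-jq_1\le\pr\{T(b)\ge j(R+1)L\}\le(1-q_R)^j.
\]
Take $j\sim z/\{(R+1)L\Lambda\}$. The two bounds tend to $e^{-zR/(R+1)}-z/(R+1)$ and $e^{-zR/(R+1)}$. Letting $R\to\infty$ gives $\pr(\Lambda T(b)>z)\to e^{-z}$. The upper bound with $R=1$ gives $\pr(\Lambda T(b)>z)\le Ce^{-cz}$ for all $z>0$, so the means converge too. \qed

\subsection{Proof of Proposition \ref{prop}}

Condition \ref{c1} holds on the line. Fix the graph, let $x=L/2$, and put $W=\sum A^+_{ij}\ell_i\ell_j$, so that $X=(W-\ep W)/2$. Products of two, four and six distinct labels have means $-1/(L-1)$, $O(L^{-2})$ and $O(L^{-3})$. Let $n_2$ count the ordered pairs of edges, equal or not, with the same two ends. Let $n_3$ count the unordered triples of edges that form a triangle.

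Classify pairs and triples of edges by their number of vertices of odd degree. Triples with none are triangles. Triples with two are either connected, and there are $O(L)$ of these, or consist of a pair counted by $n_2$ and a disjoint edge. There are $O(L^2)$ triples with four and $O(L^3)$ with six. Thus
\[
\ep W=O(1),\qquad\ep W^2=n_2+O(1),\qquad\ep W^3=6n_3+3n_2\,\ep W+O(1),
\]
and the conditional third cumulant of $X$ is $3n_3/4+O(1)$. Three consecutive points form a triangle when both outer spacings exceed their span, which has probability $1/9$. So $\ep n_3\ge cL$.

Changing $x$ to $x+1$ amounts to reversing a uniformly chosen minus sign. Condition on its location and on the labels of its neighbors. By \eqref{eq:zero}, $\Xi(\emptyset)$ is multiplied by $1+O(|z|)$, so the third cumulant changes by $O(1)$. Hence $\gamma_x\ge c/\sqrt L$ for all $x/L$ in a fixed neighborhood of $1/2$.

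For $b\to\infty$ with $b=o(\sqrt L)$, Theorem \ref{thm:arl} and Lemma \ref{lem:tail} now show that the ratio of the left side of \eqref{eq:arlG} to the right side is at most $(1+o(1))\exp(-cb^3/\sqrt L)$. With Corollary \ref{cor}, this proves the first claim. Disjoint windows are independent, so $\ep(T(b))\le L/P_{L/2}(b)$, and Lemma \ref{lem:tail} gives the second. \qed

\end{document}
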